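\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[body={6.5in,8in}]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}

\title{Multi-label Classification with Missing Features and Labels:\\
A Half-rank Threshold in the Low-rank Logistic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many features of each training instance must be seen to learn a multi-label classifier, when the $d$ features have rank $r$ and the labels follow a logistic model in the features. Completing an instance takes at least $r$ features in general. We show that learning the classifier takes half as many. We assume bounded features and scores and a second-moment matrix whose nonzero eigenvalues are of order $d/r$; the distribution is otherwise arbitrary. Each of $n$ instances reveals $k\ge2$ uniformly drawn features, and each label with probability $q$. If $k\ge r/2+1$, a polynomial-time algorithm reaches squared score error $\varepsilon$ on complete test instances with $n=q^{-1}r^3d\log d\cdot\varepsilon^{-1-o(1)}$. If $k\le r/2$, no method is consistent. For $k\le r/2-1$, the minimax error with unlimited data is $k^{-4k}e^{O(k)}$, whatever the rank. Finally, if $r/k=(\log n)^{\beta}$, the minimax error is $n^{-\min\{1,\,4/(3+\beta)\}+o(1)}$, provided that $\log(d/q)=o(\log n)$ and $\log n\le\min\{k,\sqrt r\}$.
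\end{abstract}

\section{Introduction}

In \emph{multi-label learning}, every instance carries several binary labels, and usually only some of them are recorded. A standard response is to assume low rank and to use \emph{matrix completion (MC)}~\cite{XJZ,YJKD}.

The features may be incomplete too. Goldberg et al.~\cite{GZRXN} completed the feature matrix $\X$ and the label matrix $\Y$ together. Xu et al.~\cite{COCO}, building on one-bit MC~\cite{DPBW}, generated $\Y$ from a score matrix $\Z$ through the sigmoid and assumed that $[\X;\Z]$ has low rank. They argued that a \emph{two-step} method, which fills in $\X$ before using the labels, wastes information. They tested their joint method by training classifiers on the completed data. Their recovery bound, however, does not say how much a joint method can save.

All of these methods share a limit. A row of a rank-$r$ matrix has $r$ degrees of freedom, so fewer than $r$ of its entries do not determine it, however many other rows there are. A classifier, on the other hand, is common to all rows. It is therefore natural to ask how few features per instance are enough to learn it.

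Several lines of work bear on this question. Hazan et al.~\cite{HLM} classify low-rank data without completing it, but they assume that the observed entries of each instance determine that instance. Two entries per row suffice to estimate the row space~\cite{GRES,CLV}, and a few suffice for least squares~\cite{CSS}. For the hinge and absolute losses, a cap on the number of features limits the attainable precision~\cite{BHK}, and halfspaces with randomly erased features need a sample superpolynomial in the inverse margin~\cite{Erasures}. Birkendorf et al.~\cite{BDJKS} found a threshold at half of the attributes for Boolean decision lists. Closest to our setting, Choudhury et al.~\cite{CVSP} give a distribution-free stochastic approximation method for logistic regression with independently erased covariates. Their matching lower bound uses logistic models that cannot be told apart from few covariates. Our arguments are of the same two general kinds. Under independent erasure, though, complete rows have positive probability, so the classifier is always identified.

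In this paper, we answer the question for the model of~\cite{COCO} when the scores are linear in the features. We assume bounded features and scores, a second-moment matrix with $r$ nonzero eigenvalues of order $d/r$, and uniformly sampled features. The number of features per instance needed for squared error $\varepsilon$ is then
\[
(1+o(1))\min\Big\{\frac r2,\ \frac{\log(1/\varepsilon)}{4\log\log(1/\varepsilon)}\Big\}
\qquad(r\to\infty,\ \varepsilon\to0).
\]
With at least $r/2+1$ features, an efficient algorithm is consistent at a nearly parametric rate. With at most $r/2$, nothing is consistent, and observing every label does not help. We also find the minimax rate when the number of features is smaller than $r$ by a power of $\log n$, for sample sizes $n$ in the range stated in Theorem~\ref{thm:main}. To our knowledge, the threshold, the error floor and this rate are new.

The factor of two comes from the sigmoid. The odds $e^{z}$ factor as $e^{z_1}e^{z_2}$ whenever $z=z_1+z_2$. Positive instances can account for one factor and negative instances for the other, so no single instance has to reveal its whole score. Exponential weights of this kind are familiar from boosting~\cite{FHT}, corrupted features~\cite{MCTW} and measurement error~\cite{SC}, and the halving recalls Smolensky's degree argument~\cite{Smo}. Below the threshold we pair polynomial estimators with moment matching, as in~\cite{WY}.

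Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:theory} analyzes it and states all results. Section~\ref{sec:hard} constructs the instances that prove the lower bounds, and Section~\ref{sec:con} concludes.

\section{Algorithm}\label{sec:alg}

We first define the problem. We then construct two substitutes for the logistic residual and give the update that uses them.

\subsection{Formulation}

The rows $x\in\R^d$ of $\X$ are $n\ge4$ independent draws from an unknown distribution. The scores are $\Z=\X\W$, where $\W$ has unknown columns $w_1,\dots,w_l$. Thus $[\X;\Z]$ has the same rank as $\X$. Given $x$, the labels $y_t\in\{\pm1\}$ are independent, and $y_t=1$ with probability $\sigma(w_t\cdot x)$, where $\sigma(z)=1/(1+e^{-z})$.

Each row reveals $k\ge2$ pairs $(J_i,x_{J_i})$, where $J_1,\dots,J_k$ are independent and uniform on $[d]$. Each label is revealed with probability $q>0$. These choices are independent of each other and of the data.

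Fix constants $K\ge32$ and $\gamma\ge1$, and let $2\le r\le d$. We assume:
\begin{itemize}
\item[(A1)] $\|x\|_\infty\le1$ and $|w_t\cdot x|\le\gamma$ for all $t$, almost surely.
\item[(A2)] $\Sigma=\E xx^\top$ has rank $r$, and its nonzero eigenvalues lie in $[d/(Kr),\,Kd/r]$.
\end{itemize}
The learner knows $r,q,K,\gamma$. It does not know the range $\Sub$ of $\Sigma$ or the orthogonal projector $\Pi$ onto $\Sub$. We may take $w_t\in\Sub$, and then
\[
d\|w_t\|^2\le R:=\gamma^2Kr .
\]

The quantity $\|v-w_t\|_\Sigma^2=\E(v\cdot x-w_t\cdot x)^2$ is the squared score error on a complete test instance. The minimax risk is
\[
\Risk_n=\inf_{\widehat\W}\ \sup_{\text{(A1),(A2)}}\ \max_{t\le l}\ \E\|\widehat w_t-w_t\|_\Sigma^2,
\qquad \Risk_\infty=\lim_{n\to\infty}\Risk_n .
\]
It is nonincreasing in $n$ and $k$. Throughout, $c$ and $C$ are positive constants that depend only on $K,\gamma$ and may change from line to line. For an integer $D\ge1$ we write
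\[
\Lambda_D=\max\{1,\ r/(kD)\}.
\]

\subsection{Learning Objective}\label{sec:obj}

On the first $\lfloor n/2\rfloor$ rows, let $\widehat\Sigma$ be the average of
\begin{equation}\label{eq:cov}
H=\tfrac12d^2x_{J_1}x_{J_2}\,(e_{J_1}e_{J_2}^\top+e_{J_2}e_{J_1}^\top),
\end{equation}
which has mean $\Sigma$. Let $\hPi$ project onto the span of its top $r$ eigenvectors. We search in the convex set
\[
\Ball=\{v:\hPi v=v,\ d\|v\|^2\le R\}.
\]

Fix one label and drop its index. For a candidate $v\in\Ball$, write $z=w\cdot x$ and $z'=v\cdot x$; note that $z'^2\le R$. Logistic regression is driven by the residual $y-\tanh(z'/2)$, which we cannot compute. We replace it by a \emph{surrogate residual} $g$ that uses only $v$, $y$, the first $k-1$ draws and private randomness. We require that, for all $v\in\Ball$ and almost all $x$,
\begin{equation}\label{eq:cond}
(z-z')\,\E[g\mid x]\ge a(z-z')^2-b,\qquad \E[g^2\mid x]\le V,
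\end{equation}
where $0<a\le1\le V$ and $b\ge0$. There are two constructions.

\paragraph{The split residual.}
Suppose that $k\ge r/2+1$, so that $s=\lceil r/2\rceil\le k-1$. Let
$A=(J_1,\dots,J_s,J'_1,\dots,J'_s)$, where the $J'_i$ are fresh uniform indices whose features are never seen. Let $\theta\in\R^{2s}$ be the solution of least norm of
\begin{equation}\label{eq:theta}
\sum_{i\le2s}\theta_i\,\hPi e_{A_i}=v .
\end{equation}
We \emph{accept} $A$ if a solution exists and $\|\theta\|^2\le2R$. On acceptance put
\begin{equation}\label{eq:split}
g=y\exp\Big(-y\sum_{i\le s}\theta_ix_{J_i}\Big),
\end{equation}
and otherwise put $g=0$.

\paragraph{The Pad\'e residual.}
Let $D<k$ be odd, and let
\[
P(t)=\sum_{j=0}^Dc_jt^j,\qquad c_j=\frac{(2D-j)!\,D!}{(2D)!\,j!\,(D-j)!}.
\]
Then $c_0=1$, $c_1=1/2$, $0<c_j\le1/j!$ and $c_D\ge(2D)^{-D}$. We will use Hermite's classical identity for the Pad\'e approximant of the exponential, which follows by repeated integration by parts:
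\begin{equation}\label{eq:hermite}
e^tP(-t)-P(t)=\frac{(-1)^Dt^{2D+1}}{(2D)!}\int_0^1e^{tu}u^D(1-u)^D\,du .
\end{equation}

If $k\ge2D$, form $2D-1$ disjoint groups of $s=\lfloor(k-1)/(2D-1)\rfloor$ draws from the first $k-1$ draws. If $k<2D$, form $D$ groups with $s=1$. In both cases $s\ge k/(4D)$. For group $i$, let $\widehat z_i$ be the average of $d\,v_Jx_J$ over its draws $J$. Put
\[
B=\max\{D^2,R/s\},\qquad \phi(t)=(1+t^2/B)^{-1/2}.
\]
Let $\omega=\prod_{i=D+1}^{2D-1}\phi(\widehat z_i)$ if $k\ge2D$, and let $\omega=1$ otherwise. Define
\begin{equation}\label{eq:pade}
g=\omega\,y\sum_{j=0}^Dc_j(-y)^j\,\widehat z_1\cdots\widehat z_j .
\end{equation}
The weight $\omega$ controls the variance on instances where the candidate score is large.

\subsection{Optimization}

The last draw of each row supplies a direction. On the $i$th row of the second half of the sample, compute $g$ at the current candidate $v_i$. Let $G_i=q^{-1}g\,d\,x_{J_k}e_{J_k}$ if the label is revealed, and $G_i=0$ otherwise. Then update
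\begin{equation}\label{eq:update}
v_{i+1}=\mathrm{Proj}_{\Ball}\Big(v_i+\frac{G_i}{\lambda i}\Big),\qquad \lambda=\frac{ad}{Kr}.
\end{equation}
The value of $a$ is given by Lemma~\ref{lem:split} or Lemma~\ref{lem:pade}. Algorithm~\ref{alg} summarizes the method. It takes one eigendecomposition and a number of arithmetic operations polynomial in $n,d,l,k$.

\begin{algorithm}[t]
\caption{Learning without completion}\label{alg}
\begin{algorithmic}[1]
\State Input the observations and a choice of residual, Eq~\eqref{eq:split} or Eq~\eqref{eq:pade};
\State Compute $\hPi$ from the first $\lfloor n/2\rfloor$ rows using Eq~\eqref{eq:cov};
\For{each label $t$}
\State Set $v_1=0$ and apply Eq~\eqref{eq:update} to the other $N=\lceil n/2\rceil$ rows;
\State Output $\widehat w_t=v_{N+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

We first show that Eq~\eqref{eq:cond} is enough for learning, and then verify it for both residuals. Put $\delta=\|\hPi-\Pi\|$, in operator norm.

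\begin{lemma}\label{lem:sgd}
We have $\E\delta^2\le Cr^2d\log d/n$. Conditionally on the first half of the sample, if Eq~\eqref{eq:cond} holds, then
\[
\E\|v_{N+1}-w\|_\Sigma^2\le\frac C{a^2}\Big(b+\frac{Vrd}{qn}+\delta^2\sqrt{Vr}\Big).
\]
\end{lemma}

\begin{proof}
For $m$ independent copies of a centered symmetric $d\times d$ matrix $F$ with $\|F\|\le L$, the expected squared norm of their average is at most $C(\|\E F^2\|\log d/m+L^2\log^2d/m^2)$~\cite{Tropp}. The matrix in Eq~\eqref{eq:cov} has $\|H\|\le d^2$ and $\|\E H^2\|\le d^3$. With $\eta=d\log d/n$, this gives $\E\|\widehat\Sigma-\Sigma\|^2\le Cd^2(\eta+\eta^2)$.

Weyl's inequality gives $\|(I-\hPi)\Sigma\|\le2\|\widehat\Sigma-\Sigma\|$. The two projectors have equal rank, so
$\delta=\|(I-\hPi)\Pi\|\le(2Kr/d)\|\widehat\Sigma-\Sigma\|$. Since $\delta\le1$, the first claim follows.

Let $w^\circ=\hPi w\in\Ball$. At a candidate $v$, the mean of $G_i$ is $\bar G=\E[gx]\in\Sub$. Also $\|\bar G\|\le\sqrt{Vd}$ and $\E\|G_i\|^2\le Vd^2/q$. Eq~\eqref{eq:cond} gives $\langle\bar G,w-v\rangle\ge a\|w-v\|_\Sigma^2-b$. Moreover,
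\begin{align*}
\|w-v\|_\Sigma^2&\ge\frac d{Kr}\big(\|w-v\|^2-\|(I-\Pi)v\|^2\big)\ge\frac d{Kr}\|w^\circ-v\|^2-\gamma^2\delta^2,\\
|\langle\bar G,w-w^\circ\rangle|&=|\langle(I-\hPi)\bar G,(I-\hPi)w\rangle|\le\delta^2\sqrt{VR}.
\end{align*}
Hence $\langle\bar G,w^\circ-v\rangle\ge\lambda\|w^\circ-v\|^2-b'$, where $b'=b+C\delta^2\sqrt{Vr}$.

Projection onto $\Ball$ does not increase the distance to $w^\circ$. So $u_i=\E\|v_i-w^\circ\|^2$ satisfies
\[
u_{i+1}\le\Big(1-\frac2i\Big)u_i+\frac{2b'}{\lambda i}+\frac{Vd^2}{q\lambda^2i^2}.
\]
Multiplying by $i(i-1)$ and summing over $2\le i\le N$ gives $u_{N+1}\le b'/\lambda+Vd^2/(q\lambda^2N)$. Finally,
$\|v-w\|_\Sigma^2\le(Kd/r)(\|v-w^\circ\|^2+\delta^2R/d)$ for $v\in\Ball$.
\end{proof}

\begin{lemma}\label{lem:split}
If $k\ge r/2+1$ and $\delta^2\le1/(32r)$, the split residual satisfies Eq~\eqref{eq:cond} with $a=C^{-r}$, $b=C^r\delta^2$ and $V=C^r$.
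\end{lemma}

\begin{proof}
We first bound the probability of acceptance. Write $\hPi=UU^\top$ with $U^\top U=I_r$, and $v=U\alpha$. Let $U_*$ be the square matrix formed by rows $A_1,\dots,A_r$ of $U$. By the Cauchy--Binet formula, $\E\det(U_*)^2=r!\,d^{-r}$. If one row is replaced by a fixed vector $\alpha'$, the expected squared determinant is $(r-1)!\,d^{1-r}\|\alpha'\|^2$.

Let $Q$ be the law of $(A_1,\dots,A_r)$ reweighted by $\det(U_*)^2$. These two identities and Cramer's rule give
\[
\E_Q\|U_*^{-\top}\alpha\|^2\le d\|\alpha\|^2\le R,\qquad Q(A_i=j)=\hPi_{jj}/r .
\]

By (A1) and (A2), $\Pi_{jj}\le Kr/d$. Call $j$ \emph{heavy} if $\hPi_{jj}>4Kr/d$. A heavy index has $\|\hPi e_j\|\le2\|(\hPi-\Pi)e_j\|$. Thus the $Q$-probability of drawing any heavy index is at most
$4\|\hPi-\Pi\|_{\mathrm F}^2\le8r\delta^2\le1/4$.

By Markov's inequality, with $Q$-probability at least $1/4$, no index is heavy and $\|U_*^{-\top}\alpha\|^2\le2R$. On this event $A$ is accepted, and Hadamard's inequality gives $\det(U_*)^2\le(4Kr/d)^r$. The probability of acceptance is therefore at least $\frac14r!\,(4Kr)^{-r}\ge C^{-r}$.

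Now fix $x$. For an accepted $A$, let $z_1$ and $z_2$ be the sums of $\theta_ix_{A_i}$ over the first and second halves of $A$. Then $|z_1|+|z_2|\le\|\theta\|_1\le Cr$, which gives the bound on $V$. Averaging over the label,
\[
\E[g\mid x,A]=\frac{e^{z-z_1}-e^{z_1}}{1+e^z}.
\]
Exchanging the halves of $A$ preserves its law and its acceptance, and exchanges $z_1$ with $z_2$. The average of the last display over the two orders is
\begin{equation}\label{eq:key}
\frac{e^{z_1}+e^{z_2}}{2(1+e^z)}\big(e^{z-z_1-z_2}-1\big)=\kappa\,(z-z_1-z_2),
\qquad C^{-r}\le\kappa\le C^r .
\end{equation}

By Eq~\eqref{eq:theta}, $z_1+z_2=z'+\zeta$, where $\zeta=\sum_i\theta_i((I-\hPi)x)_{A_i}$. The Cauchy--Schwarz inequality gives
\[
\E[\zeta^2;\ A\text{ accepted}]\le2R\cdot2s\,\|(I-\hPi)x\|^2/d\le4sR\delta^2 .
\]
Multiply Eq~\eqref{eq:key} by $z-z'$, use $(z-z')(z-z'-\zeta)\ge\frac12((z-z')^2-\zeta^2)$, and average over $A$.
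\end{proof}

\begin{lemma}\label{lem:pade}
For odd $D<k$, the Pad\'e residual satisfies Eq~\eqref{eq:cond} with $a=C^{-D}$, $b=C^DD^{-4D}$ and $V=C^Dr\Lambda_D^D$.
\end{lemma}

\begin{proof}
Fix $x$. The $\widehat z_i$ are independent of each other and of $y$, with mean $z'$ and variance at most $d\|v\|^2/s\le B$. Jensen's inequality gives $\E\phi(\widehat z_i)\ge\phi(z')/\sqrt2$. The inequality
\[
1+z'^2/B\le2(1+\widehat z_i^{\,2}/B)\big(1+(\widehat z_i-z')^2/B\big)
\]
gives $\E\phi(\widehat z_i)^2\le4\phi(z')^2$. Therefore
\begin{equation}\label{eq:omega}
2^{-D}\phi(z')^{D-1}\le\E\omega\le1,\qquad \E\omega^2\le4^D\phi(z')^{2D-2}.
\end{equation}
These bounds also hold when $k<2D$, because then $z'^2\le R\le B$ and $\phi(z')^2\ge1/2$.

Since $z'^2+B\ge D^2$, the sum in Eq~\eqref{eq:pade} has $L^2$ norm at most
\[
\sum_{j\le D}\frac{(z'^2+B)^{j/2}}{j!}\le e^D\Big(\frac{z'^2+B}{D^2}\Big)^{D/2}.
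\]
So $\E g^2\le C^D(B/D^2)^D\phi(z')^{-2}$. As $B/D^2\le C\Lambda_D$ and $\phi(z')^{-2}\le1+R$, the bound on $V$ follows.

Let $P_e$ and $P_o$ be the even and odd parts of $P$. Since $\E y=\tanh(z/2)$, we have $\E g=\psi\,\E\omega$, where
$\psi=\tanh(z/2)P_e(z')-P_o(z')$. Put
\[
\rho(t)=\tanh(t/2)P_e(t)-P_o(t)=\frac{e^tP(-t)-P(t)}{1+e^t}.
\]
As $D$ is odd, Eq~\eqref{eq:hermite} gives $t\rho(t)\le0$ and $|\rho(t)|\le|t|^{2D+1}/(2D)!$.

Suppose first that $|z'|\le2\gamma$. We have $\psi=P_e(z')(\tanh(z/2)-\tanh(z'/2))+\rho(z')$ and $P_e\ge1$. Hence
\[
(z-z')\psi\ge c(z-z')^2-C\rho(z')^2\ge c(z-z')^2-C^DD^{-4D}.
\]
Here $C^{-D}\le\E\omega\le1$, so Eq~\eqref{eq:cond} holds.

Suppose next that $z'>2\gamma$; the case $z'<-2\gamma$ is symmetric. From $\rho(z')\le0$ we get $P_e(z')\le P_o(z')/\tanh\gamma$. Therefore
\[
-\psi\ge\Big(1-\frac{\tanh(\gamma/2)}{\tanh\gamma}\Big)P_o(z')
\ge cz'\max\{\tfrac12,\,(2D)^{-D}z'^{D-1}\}\ge C^{-D}z'\phi(z')^{1-D},
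\]
where the last step uses $B\ge D^2$. Since $z'-z\in[z'/2,3z'/2]$, Eq~\eqref{eq:omega} gives $(z-z')\E g\ge C^{-D}(z-z')^2$.
\end{proof}

The three lemmas give the upper bounds.

\begin{thm}\label{thm:upper}
Assume (A1) and (A2). For every label, Algorithm~\ref{alg} has the following guarantees.
\begin{itemize}
\item[(a)] With the Pad\'e residual of any odd degree $D<k$,
\[
\E\|\widehat w_t-w_t\|_\Sigma^2\le C^D\Big(D^{-4D}+\Lambda_D^D\,\frac{r^3d\log d}{qn}\Big).
\]
\item[(b)] With the split residual and $k\ge r/2+1$, \ $\E\|\widehat w_t-w_t\|_\Sigma^2\le C^rd\log d/(qn)$.
\end{itemize}
\end{thm}

\begin{proof}
Insert Lemma~\ref{lem:pade} or Lemma~\ref{lem:split} into Lemma~\ref{lem:sgd}. In (b), the event $\delta^2>1/(32r)$ has probability at most $32r\,\E\delta^2$, and every $v\in\Ball$ has loss at most $C$.
\end{proof}

The next two theorems are proved in Section~\ref{sec:hard}.

\begin{thm}\label{thm:lower}
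For all $d\ge r$, all $l$ and all $q$, the following bounds hold.
\begin{itemize}
\item[(a)] For every integer $1\le D\le\sqrt r/7$, \ $\Risk_n\ge C^{-D}\min\{D^{-4D},\ \Lambda_D^D/n\}$.
\item[(b)] If $k\le r/2-1$, then $\Risk_\infty\ge C^{-k}k^{-4k}$.
\item[(c)] If $k\le r/2$, then $\Risk_\infty>0$.
\end{itemize}
\end{thm}

Theorem~\ref{thm:lower} uses one particular subspace and one informative label. If we drop the eigenvalue bounds in (A2), identification fails on every subspace and for any number of labels.

\begin{thm}\label{thm:every}
Let $\Sub\subset\R^d$ be any subspace of dimension $r>2k$, and let $l\ge1$. For almost every $\W\in\Sub^l$, there is a feature distribution with finite support spanning $\Sub$ that has the following property. Every $\W'\in\Sub^l$ close enough to $\W$, paired with a suitable distribution on the same support, gives the same joint law to any $k$ features and all $l$ labels.
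\end{thm}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives our main result.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $L(\varepsilon)=\log(1/\varepsilon)/(4\log\log(1/\varepsilon))$.
\begin{itemize}
\item[(i)] If $k\le r/2$, then $\Risk_\infty>0$. If $k\ge r/2+1$, Algorithm~\ref{alg} has risk at most $\varepsilon$ once
\[
n\ge q^{-1}r^3d\log d\cdot\varepsilon^{-1-o(1)}.
\]
The $o(1)$ tends to zero with $\varepsilon$, uniformly in $r,d,l,k,q$.
\item[(ii)] If $2\le k\le r/2-1$, then $C^{-k}k^{-4k}\le\Risk_\infty\le C^kk^{-4k}$. As $r\to\infty$ and $\varepsilon\to0$, the least $k$ with $\Risk_\infty\le\varepsilon$ is $(1+o(1))\min\{r/2,L(\varepsilon)\}$.
\item[(iii)] Fix $\beta\ge0$. Let $n\to\infty$ with $r/k=(\log n)^{\beta+o(1)}$, $\log(d/q)=o(\log n)$ and $\log n\le\min\{k,\sqrt r\}$. Then
\[
\Risk_n=n^{-\min\{1,\ 4/(3+\beta)\}+o(1)},
\]
and Algorithm~\ref{alg} attains this rate.
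\end{itemize}
\end{thm}

\begin{proof}
Take $C$ from Theorem~\ref{thm:upper}(a), and let $D_\varepsilon$ be the least odd $D$ with $C^DD^{-4D}\le\varepsilon/2$. Then $D_\varepsilon\sim L(\varepsilon)$ and $e^{O(D_\varepsilon)}=\varepsilon^{-o(1)}$.

(i) The first claim is Theorem~\ref{thm:lower}(c). Let $k\ge r/2+1$, so that $\Lambda_D\le2$. If $D_\varepsilon<k$, apply Theorem~\ref{thm:upper}(a) with $D=D_\varepsilon$. Otherwise $r<2D_\varepsilon$, so $C^r\le\varepsilon^{-o(1)}$, and Theorem~\ref{thm:upper}(b) applies.

(ii) Use Theorem~\ref{thm:lower}(b), and Theorem~\ref{thm:upper}(a) with the largest odd $D<k$. Both $k=D_\varepsilon+1$ and $k=\lceil r/2\rceil+1$ give $\Risk_\infty\le\varepsilon$. Conversely, $\Risk_\infty\le\varepsilon$ forces either $k>r/2-1$ or $C^{-k}k^{-4k}\le\varepsilon$. The latter implies $k\ge(1-o(1))L(\varepsilon)$.

(iii) Put $\beta'=\max\{\beta,1\}$ and choose an odd $D\sim\log n/((3+\beta')\log\log n)$. Eventually $D<k$ and $D\le\sqrt r/7$. We have $C^D=n^{o(1)}$ and $\Lambda_D=D^{\beta'-1+o(1)}$. So both $D^{-4D}$ and $\Lambda_D^D/n$ equal $n^{-4/(3+\beta')+o(1)}$. Apply part (a) of both theorems.
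\end{proof}

\paragraph{Remarks}
Theorem~\ref{thm:main} includes regimes where completion is impossible. If the features are copies of $r$ independent signs and $\W=0$, then at least $r-k$ signs in every row are independent of all the data. The failures of identification are not caused by random sampling either. In Theorems~\ref{thm:lower}(b), \ref{thm:lower}(c) and~\ref{thm:every}, all joint laws of $k$ features and the labels agree. These results therefore hold even for a learner that knows $\Sub$ and chooses its $k$ features adaptively.

In~\cite{COCO}, entries are observed independently. This corresponds to a Poisson number of draws per row: with mean $k$, each entry is seen with probability $1-e^{-k/d}$, and the draws can be simulated from the set of seen entries. Complete rows then occur, so there is no error floor, but Theorem~\ref{thm:main}(iii) still holds. The proof of Theorem~\ref{thm:lower}(a) covers this case. For the upper bound, keep $\lfloor k/2\rfloor$ draws from each row that has that many. At least $n/4$ rows do, except with probability $e^{-cn}$.

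The saving from $r$ to $r/2$ depends on using the label model. Let $d=r$ be even, and give $(x,y)\in\{\pm1\}^{r+1}$ the probability $2^{-r}(\sigma(y\,w\cdot x)+\eta\prod_jx_j)$ for small $\eta$. The law of $y$ and any $r-1$ features does not depend on $\eta$. But the gradient of the population logistic loss at $w$ has first coordinate $\eta\,\E[x_2\cdots x_r\tanh(w\cdot x/2)]$, with $x$ uniform. For $\eta\ne0$ this is nonzero for almost every $w$, since $\tanh^{(r-1)}(0)\ne0$. So a method that must reproduce the complete-data logistic fit under every label law needs all $r$ features. This makes precise one sense in which the joint approach advocated in~\cite{COCO} gains over general-purpose imputation.

\section{Hard Instances}\label{sec:hard}

We now prove Theorems~\ref{thm:lower} and~\ref{thm:every}, starting with a reduction common to all parts of Theorem~\ref{thm:lower}.

\paragraph{Settings}
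We reveal every label and set $w_t=0$ for $t>1$, so that only one label matters. We construct a vector $u\in[-1,1]^r$ such that all eigenvalues of $\E uu^\top$ lie in $[1/16,3]$. The features are $\lfloor d/r\rfloor$ copies of each coordinate of $u$, padded with zeros. Then (A2) holds, and a draw from $x$ can be simulated by a draw from $u$. It is thus enough to treat $x=u$.

We use Le Cam's two-point bound. Suppose that two such models have coefficient vectors $w$ and $w'$, and that the $\chi^2$ divergence between their laws for one observed row is at most $1/n$. The laws of the whole sample are then within $1/\sqrt2$ in total variation, so $\Risk_n\ge c\|w-w'\|^2$.

\subsection{The Error Floor}\label{sec:floor}

Let $m=2D+1$, $h=1/(2m)$ and $\tau=\tanh(h/2)\ge1/(5m)$. In the \emph{null model}, $y$ is a fair sign. Given $y$, the signs $\xi_1,\dots,\xi_m$ are independent with mean $y\tau$. The log-odds of $y$ given $\xi$ are $h\sum_i\xi_i\in[-1/2,1/2]$.

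Put $\pi_{\pm1}(\xi_i)=\frac12(1\pm\xi_i/\tau)$. These two functions sum to $1$, and their absolute values sum to $1/\tau$. Given $y$, the function $\pi_{-y}(\xi_i)$ has mean zero. Define
\[
M(\xi)=\sum_{\nu\in\{\pm1\}^m}\mathrm{maj}(\nu)\prod_i\pi_{\nu_i}(\xi_i),
\]
where $\mathrm{maj}$ is the majority sign. Then $|M|\le\tau^{-m}$ and
\begin{equation}\label{eq:maj}
M-y=-2y\sum_{\nu:\ \mathrm{maj}(\nu)=-y}\ \prod_i\pi_{\nu_i}(\xi_i).
\end{equation}
Given $y$, each product in Eq~\eqref{eq:maj} has at least $D+1$ factors of mean zero.

For $0<\eta\le\tau^m/8$, define the \emph{alternative model} by its likelihood ratio with respect to the null:
\begin{equation}\label{eq:lr}
\mathcal L=1-\frac{\eta(M-y)}{1-y\eta}=\frac{1-\eta M(\xi)}{1-\eta^2}\,(1+y\eta).
\end{equation}
The first expression shows that $\mathcal L$ has mean one and lies in $[1/2,3/2]$. The second shows that the log-odds increase by the constant $\log\frac{1+\eta}{1-\eta}\in[2\eta,3\eta]$.

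\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $D=k$, so that $m+1\le r$. Let $u$ consist of a constant $u_0=1$, the signs $\xi_i$, and independent fair signs as padding. Both models are logistic in $u$ with scores in $[-1,1]$. Their coefficients of $u_0$ differ by at least $2\eta$.

Under the null, $\E\xi_i=0$ and $\E\xi_i\xi_j=\tau^2$ for $i\ne j$. So the eigenvalues of $\E uu^\top$ lie in $[1/2,2]$ under the null, and in $[1/4,3]$ under the alternative.

Any $k$ features leave a mean-zero factor of each product in Eq~\eqref{eq:maj} unobserved. Hence $\mathcal L$ has conditional mean one given these features and $y$, and the observed laws are identical. Taking $\eta=\tau^m/8$ gives $\Risk_\infty\ge c(5m)^{-2m}\ge C^{-k}k^{-4k}$.
\end{proof}

\subsection{The Finite-sample Bound}

When $k>D$, the learner could read more than $D$ of the signs $\xi_i$. We prevent this by hiding each sign in the sum of a large block of features.

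\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
If $kD>r$, then $\Lambda_D=1$. It suffices to take $u$ uniform on $\{\pm1\}^r$ and to compare $w=0$ with $w=e_1/\sqrt n$. So assume that $kD\le r$.

\emph{The two models.} Let $s$ be the largest even integer with $ms\le r-1$. Since $D\le\sqrt r/7$, we have $s\ge4m\ge12$ and $ms\ge r/2$. Let $\Delta$ be the largest even integer at most $\sqrt{s/m}$. Then $m\Delta^2/s\in[1/4,1]$ and $\Delta\le s/6$.

The vector $u$ consists of a coordinate $u_0$, then $m$ blocks of $s$ signs, then independent fair signs as padding. The null score $z$ is $h/\Delta$ times the sum of all block coordinates. A row is of one of two types, each with probability $1/2$.
\begin{itemize}
\item In a \emph{main} row, $u_0=1$ and $(\xi,y)$ follows the null or the alternative of Section~\ref{sec:floor}. Given $(\xi,y)$, the blocks are independent, and block $i$ is uniform among sign vectors with sum $\Delta\xi_i$.
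\item In a \emph{filler} row, $u_0=0$ and the $ms$ block coordinates are uniform among sign vectors with sum $\pm m\Delta$. The label has log-odds $z$ under both models.
\end{itemize}
Both models are logistic with scores in $[-1,1]$, and their coefficients of $u_0$ differ by at least $2\eta$.

We check the eigenvalues under the null. By sign symmetry, $u_0$ is orthogonal to the other coordinates, and $\E u_0^2=1/2$. In filler rows, the second-moment matrix of the block coordinates has eigenvalue $m\Delta^2/s$ on the constant vector, and its other eigenvalues lie in $[1,2]$. In main rows, its eigenvalues are at most $s/(s-1)$ on vectors with zero block sums, and at most $2\Delta^2/s$ on vectors that are constant on blocks. So the eigenvalues of $\E uu^\top$ lie in $[1/8,2]$ under the null, and in $[1/16,3]$ under the alternative.

\emph{One block.} Reveal the type of the row, which can only increase the divergence. Work under the null in a main row, and condition on $y$ and the drawn indices. Let $k_i$ be the number of draws in block $i$, and let $O_i$ be the values seen there.

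Suppose that $k_i\le s/8$, and expose the distinct coordinates one at a time. Under either value of $\xi_i$, the next one is positive with probability in $[1/4,3/4]$. The two probabilities differ by at most $2\Delta/s$. By the chain rule, the Kullback--Leibler divergence between the two laws of $O_i$ is at most $Ck_i\Delta^2/s^2\le Ck_i/r$. This bounds the mutual information of $\xi_i$ and $O_i$. Pinsker's inequality then gives $\mathrm{Var}(\E[\xi_i\mid O_i])\le Ck_i/r$.

If $k_i>s/8$, the same variance is at most $1\le128k_i(k_i-1)/s^2$. In all cases, $b_i=\E[\pi_{-y}(\xi_i)\mid O_i]$ therefore satisfies
\[
\E b_i=0,\qquad \E b_i^2\le\iota_i:=Cm^2\Big(\frac{k_i}r+\frac{k_i(k_i-1)}{s^2}\Big).
\]
Also $\E[\pi_y(\xi_i)\mid O_i]=1-b_i$ has second moment at most $1+\iota_i$.

\emph{All blocks.} The blocks are independent given $y$. So the conditional expectation of a product in Eq~\eqref{eq:maj} has second moment at most
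$\prod_{\nu_i=-y}\iota_i\prod_{\nu_i=y}(1+\iota_i)$.

We now average over the indices. Writing $(k_i)_j$ for a falling factorial, the multinomial counts satisfy
$\E\prod_i(k_i)_{j_i}\le\prod_i(ks/r)^{j_i}$. For a Poisson number of draws this holds with equality. We may therefore replace each $\iota_i$ by
\[
Cm^2\Big(\frac{ks}{r^2}+\frac{k^2}{r^2}\Big)\le\frac C{\Lambda_D}.
\]
There are at most $2^m$ products, and each has at least $D+1$ factors $\iota_i$. By Eq~\eqref{eq:lr} and the triangle inequality, the $\chi^2$ divergence for one observed row is at most $\eta^2C^D\Lambda_D^{-D}$. Choose
$\eta^2=\min\{\tau^{2m}/64,\ C^{-D}\Lambda_D^D/n\}$ and apply the two-point bound.
\end{proof}

\subsection{Failure of Identification}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Use $2k$ signs $u_j$ with sum $S$, and pad with independent fair signs. The score is $hS$. The $2k$ signs have density $f(|S|)$ with respect to the uniform law. We start from $h=1/(4k)$ and $f=1$.

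The joint laws of $y$ and any $k$ signs are determined by $\E\prod_{j\in I}u_j$ and $\E[y\prod_{j\in I}u_j]$ for $|I|\le k$. The conditional mean $\E[\prod_{j\in I}u_j\mid S]$ is the Krawtchouk polynomial $p_{|I|}(S)$, which has degree $|I|$ and the parity of $|I|$. By symmetry, all these laws are determined by the means of the $k+1$ even functions
\[
p_j(S)\quad(j\text{ even}),\qquad \tanh(hS/2)\,p_j(S)\quad(j\text{ odd}),\qquad 0\le j\le k .
\]

We claim that these functions are linearly independent on the $k+1$ values of $|S|$. Multiply a nontrivial vanishing combination by $2\cosh(hS/2)$. The result is $T(S)e^{hS/2}+T(-S)e^{-hS/2}$ for a nonzero polynomial $T$ of degree at most $k$. It vanishes at the $2k+1$ values of $S$, and its zero at the origin is multiple because it is even. But by Rolle's theorem, such an exponential polynomial has at most $2k+1$ real zeros counted with multiplicity. This proves the claim.

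The linear map from $f$ to the $k+1$ means is thus invertible, and it is continuous in $h$. So every $h'$ close to $h$ has a function $f'$ close to $1$ that gives the same means. The case $j=0$ shows that $f'$ is a density. For $h'\ne h$ close enough to $h$, both models satisfy (A1) and the eigenvalue bounds, and their observed laws agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Since $2k<r$, every ordered pair $(I,I')$ of $k$-subsets of $[d]$ has a nonzero vector in $\Sub$ that vanishes on $I\cup I'$. Choose one for each pair, append a basis of $\Sub$, and call the resulting list $(h_\alpha)$. For almost every $\W$ and every $\alpha$, the $2^l$ numbers
\[
\lambda_{\alpha,y}=\tfrac12\,y^\top\W^\top h_\alpha,\qquad y\in\{\pm1\}^l,
\]
are distinct. Let $\xi$ range over the grid with coordinates $\xi_\alpha\in\{0,\dots,2^l-1\}$, and put $x(\xi)=\sum_\alpha\xi_\alpha h_\alpha$.

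Write a law on the grid as $\nu(\xi)\prod_t2\cosh(w_t\cdot x(\xi)/2)$. The joint probability of $(\xi,y)$ is then $\nu(\xi)E_y(\xi)$, where $E_y(\xi)=\prod_\alpha e^{\lambda_{\alpha,y}\xi_\alpha}$. Let $\mathcal F$ be the span of all functions of $\xi$ that depend on only $k$ coordinates of $x(\xi)$. The joint laws of $k$ features and all labels are determined by
\[
T_{\W}\nu=\Big(F\mapsto\sum_\xi\nu(\xi)E_y(\xi)F(\xi)\Big)_{y\in\{\pm1\}^l}\in(\mathcal F^*)^{2^l}.
\]

We claim that $T_\W$ is surjective. Equivalently, the spaces $E_y\mathcal F$ are linearly independent. By the Vandermonde determinant, the products $\prod_\alpha e^{\lambda_{\alpha,y(\alpha)}\xi_\alpha}$ form a basis of all functions on the grid. This basis is indexed by colorings $\alpha\mapsto y(\alpha)$.

A function of $x_I$ does not depend on $\xi_\alpha$ when the pair $\alpha$ contains $I$. So $E_y\mathcal F$ lies in the span of those colorings that, for some $I$, give color $y$ to every pair containing $I$. No coloring has this property for two different colors, because the two sets $I,I'$ share the pair $(I,I')$. This proves the claim.

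Take the $\nu$ that gives the uniform law on the grid. For $\W'$ close to $\W$, the map $T_{\W'}$ is also surjective and has a bounded pseudoinverse $T_{\W'}^+$. Hence
\[
\nu'=\nu+T_{\W'}^+(T_\W-T_{\W'})\nu
\]
is positive and satisfies $T_{\W'}\nu'=T_\W\nu$. Since $1\in\mathcal F$, the pair $(\nu',\W')$ has total probability one.
\end{proof}

\section{Conclusion}\label{sec:con}

We asked how many features per instance a multi-label learner needs in the low-rank logistic model. Under (A1), (A2) and uniform sampling, the threshold for consistency is half the rank. Below it, we determined the error floor up to a factor $e^{O(k)}$, and the exponent of the minimax rate in the regime of Theorem~\ref{thm:main}(iii). An efficient algorithm attains these bounds without completing any row.

Three points remain open. The threshold is exact for even $r$, but for odd $r$ the single value $k=(r+1)/2$ is undecided. The factor $q^{-1}r^3d\log d$ in the upper bound is not matched by our lower bound. Finally, we have not treated score matrices $\Z$ whose columns lie outside the column space of $\X$.

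\end{document}
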